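# Exploiting hidden objective redundancy in convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objective reduction tries to avoid the curse of dimensionality by first finding a few objectives that can replace many. We show that, for convex problems, the mere existence of such objectives is enough. Consider $m$ continuous convex objectives on a compact convex set, scaled so that the nondominated set lies in $[0,1]^m$. Suppose there are $q<m$ continuous functions such that, between efficient solutions, dominance with respect to these functions implies dominance in the original problem up to an additive error $\delta$. The functions need not be known, convex, or Lipschitz continuous. Then, for every $\varepsilon\in(0,1]$, the solutions of at most $5m(m/\varepsilon)^{2q}$ convex scalar problems dominate every feasible point up to $\delta+\varepsilon$. The parameters of these problems depend only on $m$, $q$, and $\varepsilon$. More generally, $\delta$ can be replaced by the Urysohn $q$-width of the nondominated set. The factor one in front of $\delta$ is best possible, the exponent is optimal up to a constant factor, and the statement fails for general nonconvex problems. We also prove a Helly-type theorem: under the same assumptions, the subproblems with $q$ of the original objectives determine the upper image up to $\delta$.

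**Keywords:** multiobjective optimization, objective redundancy, dimension reduction, approximate Pareto sets, Urysohn width

**Mathematics subject classifications (MSC 2020):** 90C25, 90C29, 52A35

## 1 Introduction

The solution set of a multiobjective optimization problem is usually infinite, and one settles for a finite approximation. A standard requirement is that every feasible point is dominated, up to an additive error $\varepsilon$, by one of the computed points. We call such a set an $\varepsilon$-Pareto set. For $m$ objectives with values in $[0,1]$, the grid argument of [17] yields one with at most $\lceil 1/\varepsilon\rceil^{m-1}$ elements. Convexity improves the known bounds for multiplicative errors [5], but exponential growth in $m$ is unavoidable even for linear problems. For general background we refer to [6].

The usual response is objective reduction, which goes back to [10]. Eichfelder, Gerlach, and Kugelmann [8] study when objectives can be removed without changing the weakly efficient, efficient, or properly efficient solutions. They also characterize the stronger property of $\le$-order-redundancy, and they ask how redundancy affects solution methods. An approximate form of order-redundancy, the $\delta$-error, is used in [2] for selected objectives and in [3] for aggregated ones. Linear reductions are analyzed in [14, 16], and nonlinear dimension reduction of the nondominated set is used in [20]. The test problems in [22] illustrate that the essential objectives may be absent from the given list, or may suffice on only a part of the nondominated set.

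These approaches rest on the expectation that a problem which can be reduced to $q$ objectives has a cost that is exponential in $q$ rather than in $m$. There are two obstacles to proving this. First, the reduction is unknown. Second, even a known reduction need not transfer approximations, because a small error in the new objectives can cause a large error in the old ones. For nonconvex problems the expectation is in fact false; see Example 5.3.

We prove it for convex problems on compact feasible sets, with the nondominated set scaled into $[0,1]^m$. If any $q<m$ continuous functions have $\delta$-error on the efficient set, then a list of at most $5m(m/\varepsilon)^{2q}$ regularized weighted sum problems yields a $(\delta+\varepsilon)$-Pareto set (Corollary 3.4). The weights are fixed in advance, and the reduction is never computed. The underlying Theorem 3.3 applies to every such problem. It bounds the error by the Urysohn width, which measures how far the nondominated set is from being low-dimensional. It therefore covers nondominated sets of full dimension $m-1$, and it also holds locally.

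The closest earlier results are of two kinds. By Helly's theorem, every weakly efficient solution of a convex problem in $n$ variables is weakly efficient for at most $n+1$ objectives [7, 21]. For smooth problems, [11] describes the boundary of the Pareto critical set by subproblems whose size is the rank of the Jacobian. Our Theorem 4.1 replaces the number of variables by the topological dimension of the nondominated set and allows an error. Unlike in the approximate Helly and Carathéodory theorems of [1], this error adapts to the instance.

Results of the second kind bound covering numbers. Such bounds follow from approximate parametrizations with Lipschitz control, but not from continuous ones in general [4]. They also follow from the combinatorial dimension [19]. This gives related estimates for objectives of the form $(x,\mathbf 1-x)$, where the nondominated set is itself convex. To the best of our knowledge, no bound in terms of the $\delta$-error of a continuous reduction was known. Our proof combines the classical partition of unity argument for the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [15] with Tikhonov regularization.

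Section 2 introduces the width and relates it to objective reduction. Section 3 contains the main result. Subproblems with few objectives are treated in Section 4, and lower bounds in Section 5. We close with open questions in Section 6.

## 2 Notation and basic concepts

We write $[m]:=\{1,\dots,m\}$ and denote the all-ones vector by $\mathbf 1$ and the unit vectors by $e^i$. The relations $\le$ and $<$ between vectors are componentwise. Diameters refer to the maximum norm. For $X\subseteq\mathbb R^n$ and $f\colon X\to\mathbb R^m$ with $m\ge2$, we consider

$$\min_{x\in X} f(x). \tag{MOP$(f,X)$}$$

A point $\bar x\in X$ is *weakly efficient* if no $x\in X$ satisfies $f(x)<f(\bar x)$. It is *efficient* if $f(x)\le f(\bar x)$ with $x\in X$ implies $f(x)=f(\bar x)$. As in [8], the sets of weakly efficient, efficient, and Geoffrion properly efficient solutions are denoted by $\mathcal E_{\mathrm w}(f,X)$, $\mathcal E(f,X)$, and $\mathcal E_{\mathrm p}(f,X)$. For convex problems, the last set consists of the minimizers of weighted sums with strictly positive weights [12]. For $I\subseteq[m]$, the function $f_I$ collects the objectives with indices in $I$, and $f_{-I}$ collects the others. The *nondominated set* and the *upper image* are

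$$\mathcal N:=f(\mathcal E(f,X))\quad\text{and}\quad \mathcal P:=f(X)+\mathbb R^m_+ .$$

A set $S\subseteq X$ is an *$\varepsilon$-Pareto set* if for every $\bar x\in X$ there is $x\in S$ with $f(x)\le f(\bar x)+\varepsilon\mathbf 1$.

**Assumption 2.1.** *The set $X$ is nonempty, compact, and convex, all $f_i$ are continuous and convex on $X$, and $\mathcal N\subseteq[0,1]^m$.*

The last condition only fixes the scale on which errors are measured. Under Assumption 2.1, the set $\mathcal P$ is closed and convex, and $\mathcal P=\mathcal N+\mathbb R^m_+\subseteq\mathbb R^m_+$.

Throughout, $d\in\{0,\dots,m-1\}$. Let $\Lambda:=\{\lambda\in\mathbb R^m_+\mid \mathbf 1^\top\lambda=1\}$, and let $\Lambda_d$ consist of the $\lambda\in\Lambda$ with at most $d+1$ positive entries. For $s\in\mathbb N$ we set $\Lambda_{d,s}:=\Lambda_d\cap\frac1s\mathbb Z^m$, so that

$$|\Lambda_{d,s}|\le\binom m{d+1}\binom{s+d}{d}. \tag{1}$$

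Finally, $\beta(\lambda):=\min_{x\in X}\lambda^\top f(x)$ for $\lambda\in\Lambda$. This minimum is attained at an efficient solution.

The next definition extends the $\delta$-error of [2, 3] to arbitrary continuous objectives.

**Definition 2.2.** *Let $\delta\ge0$. A continuous function $g\colon X\to\mathbb R^q$ is called a $\delta$-reduction of* $\mathrm{MOP}(f,X)$ *with $q$ objectives if, for all $x^1,x^2\in\mathcal E(f,X)$,*

$$g(x^1)\le g(x^2)\ \Rightarrow\ f(x^1)\le f(x^2)+\delta\mathbf 1 .$$

The implication is required only for efficient solutions. If $f_K$ is $\le$-order-redundant in the sense of [8, Definition 6.1], then $f_{-K}$ is a $0$-reduction.

To compare all reductions at once, we use covers. A cover has *multiplicity* at most $d+1$ if no point lies in more than $d+1$ of its members. A compact set has covering dimension at most $d$ if every open cover has a finite open refinement of multiplicity at most $d+1$. This holds for compact subsets of $\mathbb R^d$ and for finite unions of polytopes of dimension at most $d$; see [9]. A *partition of unity* for a finite open cover $\mathcal V$ consists of continuous functions $\phi_V\ge0$, $V\in\mathcal V$, which sum to one and satisfy $\phi_V=0$ outside $V$. It always exists in a metric space.

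**Definition 2.3.** *The $d$-width $\omega_d(A)$ of a bounded set $A\subseteq\mathbb R^m$ is the infimum of all $\delta>0$ with the following property: every compact set $Y\subseteq A$ has a finite cover of multiplicity at most $d+1$ by relatively open subsets of $Y$ of diameter at most $\delta$.*

For compact $A$ this is the Urysohn width; see [13]. It is monotone with respect to inclusion, and it vanishes if $A$ has covering dimension at most $d$. The following lemma shows that small width and reducibility are essentially the same property.

**Lemma 2.4.** *Let Assumption 2.1 hold and let $\delta\ge0$.*

*(i) Let $h\colon X\to\mathbb R^d$ be continuous, and let $\|f(x^1)-f(x^2)\|_\infty\le\delta$ for all efficient $x^1,x^2$ with $h(x^1)=h(x^2)$. Then $\omega_d(\mathcal N)\le\delta$. In particular, this holds if $h$ is a $\delta$-reduction with $d$ objectives.*

*(ii) If $\mathcal N$ is compact and $\omega_d(\mathcal N)<\delta$, then there is a $\delta$-reduction with $2d+2$ objectives.*

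*Proof.* (i) Let $Y\subseteq\mathcal N$ be compact and $\delta'>\delta$. For $\tau>0$, cover $Y$ by finitely many open balls of radius $\tau$ with centers $f(x^j)\in Y$, and take a partition of unity $(\phi_j)$. The map $\sigma_\tau(y):=\sum_j\phi_j(y)x^j$ is continuous on $Y$, and convexity gives $f(\sigma_\tau(y))\le y+\tau\mathbf 1$. We claim that, for some $\tau>0$ and all $y,y'\in Y$,

$$\|h(\sigma_\tau(y))-h(\sigma_\tau(y'))\|_\infty\le\tau\ \Rightarrow\ \|y-y'\|_\infty\le\delta'. \tag{2}$$

Otherwise, letting $\tau\to0$ and using compactness, we find $x,x'\in X$ and $y,y'\in Y$ with $f(x)\le y$, $f(x')\le y'$, $h(x)=h(x')$, and $\|y-y'\|_\infty\ge\delta'$. Since $y$ and $y'$ are nondominated, $x$ and $x'$ are efficient with $f(x)=y$ and $f(x')=y'$. This contradicts the assumption on $h$.

Now take a finite open cover of $h(X)\subseteq\mathbb R^d$ of multiplicity at most $d+1$ by sets of diameter at most $\tau$. The preimages under $h\circ\sigma_\tau$ form an open cover of $Y$ of multiplicity at most $d+1$. By (2), they have diameter at most $\delta'$.

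(ii) Let $V_1,\dots,V_r$ be a cover of $\mathcal N$ as in Definition 2.3, with partition of unity $\phi=(\phi_1,\dots,\phi_r)$. Set $h_\ell(y):=\sum_j j^\ell\phi_j(y)$ for $\ell\in[2d+1]$. Suppose that $h(y)=h(y')$. The vector $\phi(y)-\phi(y')$ has at most $2d+2$ nonzero entries, and its moments of orders $0,\dots,2d+1$ vanish. Since Vandermonde matrices are nonsingular, this vector is zero. Thus $y$ and $y'$ lie in a common $V_j$, and $\|y-y'\|_\infty\le\delta$. Extend $h$ continuously to $\mathbb R^m$ and set $g:=(h,-\mathbf 1^\top h)\circ f$. As $g(x^1)\le g(x^2)$ forces $g(x^1)=g(x^2)$, the function $g$ is a $\delta$-reduction. □

## 3 Approximation without identifying redundant objectives

We start with a topological lemma. The KKM lemma gives a point of the simplex that satisfies $m$ inequalities. We show that, up to the width, such a point can be found on a face of dimension $d$.

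**Lemma 3.1.** *Let $\Psi\colon\Lambda\to\mathbb R^m$ be continuous, $Y:=\Psi(\Lambda)$, $y\in\mathbb R^m$, and $\delta>0$. Call $\lambda\in\Lambda$ admissible if $\Psi_i(\lambda)\le y_i$ for some $i$ with $\lambda_i>0$. Suppose that one of the following holds:*

*(i) All $\lambda\in\Lambda_d$ are admissible, and $\omega_d(Y)<\delta$.*

*(ii) All $\lambda\in\Lambda$ are admissible, and $\omega_d(\{z\in Y\mid z\le y+\theta\mathbf 1\})<\delta$ for some $\theta>\delta$.*

*Then there is $\lambda\in\Lambda_d$ with $\Psi(\lambda)\le y+\delta\mathbf 1$.*

*Proof.* Let $B:=\{z\in Y\mid z\le y+\delta\mathbf 1\}$. We first construct a finite, relatively open cover $\mathcal V$ of the compact set $Y$.

In case (i), take a cover of multiplicity at most $d+1$ by sets of diameter at most $\delta$. In case (ii), take such a cover of $\{z\in Y\mid z\le y+\theta\mathbf 1\}$ and intersect its members with $\{z\mid z<y+\theta\mathbf 1\}$. The resulting sets are relatively open in $Y$ and cover $B$. Then add the sets $W_i:=\{z\in Y\mid z_i>y_i+\delta\}$, $i\in[m]$, whose union is $Y\setminus B$. In both cases, every point of $B$ lies in at most $d+1$ members of $\mathcal V$.

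For each $V\in\mathcal V$ with $V\not\subseteq B$ there is an index $i(V)$ such that

$$z_{i(V)}>y_{i(V)}\quad\text{for all } z\in V. \tag{3}$$

Indeed, for $V=W_i$ take $i$. Any other such $V$ has diameter at most $\delta$ and contains a point $v$ with $v_i>y_i+\delta$ for some $i$, and we take this index. For $V\subseteq B$ set $i(V):=1$.

Let $(\phi_V)$ be a partition of unity for $\mathcal V$. By Brouwer's fixed point theorem there is $\lambda\in\Lambda$ with

$$\lambda=\sum_{V\in\mathcal V}\phi_V(\Psi(\lambda))\,e^{i(V)}. \tag{4}$$

This $\lambda$ is admissible. In case (ii) this is assumed, and in case (i) it follows because (4) gives $\lambda\in\Lambda_d$. Hence, by (4), some $V\in\mathcal V$ contains $\Psi(\lambda)$ and satisfies $\Psi_{i(V)}(\lambda)\le y_{i(V)}$. By (3) we have $V\subseteq B$, and thus $\Psi(\lambda)\in B$. Consequently, at most $d+1$ terms in (4) are nonzero, and $\lambda\in\Lambda_d$. □

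To obtain a finite set from Lemma 3.1, we need a map $\Psi$ with a moderate Lipschitz constant. For $\eta>0$ and $\lambda\in\Lambda$, consider

$$\min_{x\in X}\ \lambda^\top f(x)+\eta\|f(x)\|_2^2. \tag{P$(\lambda,\eta)$}$$

Under Assumption 2.1 this is a convex problem, because $f\ge0$ on $X$. The added objective $\|f\|_2^2$ is itself redundant by [8, Theorem 5.8]. Its role is to make the optimal outcome depend stably on $\lambda$.

**Lemma 3.2.** *Let $X$ be nonempty and compact, $f$ continuous, $\mathcal P$ convex, and $\mathcal N\subseteq[0,1]^m$. Then all solutions of* $\mathrm P(\lambda,\eta)$ *have the same image $\Psi_\eta(\lambda)$, which belongs to $\mathcal N$. Moreover, for all $\lambda,\mu\in\Lambda$,*

$$\lambda^\top\Psi_\eta(\lambda)\le\beta(\lambda)+m\eta \tag{5}$$

*and*

$$\|\Psi_\eta(\lambda)-\Psi_\eta(\mu)\|_2\le\frac1{2\eta}\|\lambda-\mu\|_2. \tag{6}$$

*Proof.* The function $H(y):=\lambda^\top y+\eta\|y\|_2^2$ has a unique minimizer $\Psi_\eta(\lambda)$ on $\mathcal P$, namely the Euclidean projection of $-\lambda/(2\eta)$ onto $\mathcal P$. Projections onto closed convex sets are nonexpansive, which gives (6).

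On $\mathbb R^m_+\supseteq\mathcal P$, the function $H$ is strictly increasing in every coordinate. Hence $\Psi_\eta(\lambda)\in\mathcal N$, and $x\in X$ solves $\mathrm P(\lambda,\eta)$ if and only if $f(x)=\Psi_\eta(\lambda)$. Finally, choose $y^*\in\mathcal N$ with $\lambda^\top y^*=\beta(\lambda)$. Then $\lambda^\top\Psi_\eta(\lambda)\le H(\Psi_\eta(\lambda))\le H(y^*)\le\beta(\lambda)+m\eta$. □

We can now prove the main result.

**Theorem 3.3.** *Let Assumption 2.1 hold, let $\varepsilon\in(0,1]$, and set*

$$\eta:=\frac{\varepsilon}{2m},\qquad s:=\left\lceil\frac{2m\sqrt{d+1}}{\varepsilon^2}\right\rceil .$$

*Let $S$ consist of one arbitrary solution of* $\mathrm P(\mu,\eta)$ *for each $\mu\in\Lambda_{d,s}$. Then the following hold:*

*(i) $S\subseteq\mathcal E(f,X)$ and $|S|\le|\Lambda_{d,s}|\le5m(m/\varepsilon)^{2d}$.*

*(ii) $S$ is an $(\omega_d(\mathcal N)+\varepsilon)$-Pareto set.*

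*(iii) More generally, let $\bar x\in X$ and $\delta\ge0$ satisfy*

$$\omega_d\big(\{z\in\mathcal N\mid z\le f(\bar x)+(\delta+\varepsilon)\mathbf 1\}\big)\le\delta .$$

*Then there is $x\in S$ with $f(x)\le f(\bar x)+(\delta+\varepsilon)\mathbf 1$.*

*Proof.* (i) Efficiency follows from Lemma 3.2. Since $d+1\le m$, we have $s+d\le3m\sqrt{d+1}/\varepsilon^2$. With (1) and $(d+1)!\ge(d+1)^{d/2}$ we obtain

$$|\Lambda_{d,s}|\le\frac{m^{d+1}}{(d+1)!\,d!}\left(\frac{3m\sqrt{d+1}}{\varepsilon^2}\right)^{d}\le\frac{3^d}{d!}\,m\left(\frac m\varepsilon\right)^{2d}\le5m\left(\frac m\varepsilon\right)^{2d}.$$

(iii) Set $y:=f(\bar x)+\frac\varepsilon2\mathbf 1$ and $\theta:=\delta+\frac\varepsilon2$. By (5), every $\lambda\in\Lambda$ satisfies $\lambda^\top\Psi_\eta(\lambda)\le\lambda^\top y$, so it is admissible for $\Psi_\eta$ and $y$. Let $\delta'\in(\delta,\theta)$. Since $\Psi_\eta(\Lambda)\subseteq\mathcal N$, Lemma 3.1 (ii) applies with $\delta'$. It yields $\lambda\in\Lambda_d$ with

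$$\Psi_\eta(\lambda)\le f(\bar x)+\left(\delta'+\tfrac\varepsilon2\right)\mathbf 1 .$$

Round each entry of $s\lambda$ up or down so that the sum remains $s$, and divide by $s$. This gives $\mu\in\Lambda_{d,s}$ with $\|\lambda-\mu\|_2\le\sqrt{d+1}/s$. By (6),

$$\|\Psi_\eta(\mu)-\Psi_\eta(\lambda)\|_\infty\le\frac{m\sqrt{d+1}}{\varepsilon s}\le\frac\varepsilon2. \tag{7}$$

Thus the point $x\in S$ chosen for $\mu$ satisfies $f(x)\le f(\bar x)+(\delta'+\varepsilon)\mathbf 1$. Since $S$ is finite, we may let $\delta'$ decrease to $\delta$.

(ii) By monotonicity of the width, (iii) applies to every $\bar x\in X$ with $\delta=\omega_d(\mathcal N)$. □

Together with Lemma 2.4 (i), this gives the result announced in the introduction.

**Corollary 3.4.** *Let Assumption 2.1 hold and let $\varepsilon\in(0,1]$. If* $\mathrm{MOP}(f,X)$ *has a $\delta$-reduction with $q<m$ objectives, then the set $S$ of Theorem 3.3 with $d=q$ is a $(\delta+\varepsilon)$-Pareto set. It is obtained from at most $5m(m/\varepsilon)^{2q}$ convex scalar problems, none of which involves the reduction.*

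**Remark 3.5.** (i) Theorem 3.3 (iii) covers problems that are only partially reducible. The guarantee at $\bar x$ depends only on the nondominated points that approximately dominate $f(\bar x)$.

(ii) The scalar problems need not be solved exactly. If $x\in X$ solves $\mathrm P(\mu,\eta)$ up to $\tau$ in value, then $\|f(x)-\Psi_\eta(\mu)\|_2^2\le\tau/\eta$, by strong convexity of $H$ on $\mathcal P$.

The argument also applies to nonconvex problems whose upper image becomes convex after a monotone rescaling. The width is still measured on the original scale, but the scalar problems need no longer be convex.

**Corollary 3.6.** *Let $X$ be nonempty and compact, $f$ continuous, and $\mathcal N\subseteq[0,1]^m$. Let $\varphi\colon\mathbb R_+\to\mathbb R_+$ be continuous and strictly increasing with $\varphi(1)\le1$. Suppose that $\tilde f:=(\varphi\circ f_i)_{i\in[m]}$ has a convex upper image. Let $\varepsilon>0$ and $\tilde\varepsilon\in(0,1]$ satisfy*

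$$\varphi(a)\le\varphi(b)+\tfrac{\tilde\varepsilon}2\ \Rightarrow\ a\le b+\tfrac\varepsilon2\qquad\text{for all } a,b\in[0,1]. \tag{8}$$

*Then the set $S$ constructed as in Theorem 3.3 for $\tilde f$ and $\tilde\varepsilon$ is an $(\omega_d(\mathcal N)+\varepsilon)$-Pareto set for $f$.*

*Proof.* Let $\tilde\Psi$ be the map of Lemma 3.2 for $\tilde f$ and $\eta=\tilde\varepsilon/(2m)$. Applying $\varphi^{-1}$ to each component gives a continuous map $\Psi\colon\Lambda\to\mathcal N$. It suffices to approximate efficient points $\bar x$. By (5) and (8), all $\lambda\in\Lambda$ are admissible for $\Psi$ and $y=f(\bar x)+\frac\varepsilon2\mathbf 1$. For $\delta'>\omega_d(\mathcal N)$, Lemma 3.1 (i) gives $\lambda\in\Lambda_d$ with $\Psi(\lambda)\le y+\delta'\mathbf 1$. By (7) for $\tilde\Psi$ and by (8), rounding $\lambda$ increases each component of $\Psi$ by at most $\varepsilon/2$. Now let $\delta'$ decrease to $\omega_d(\mathcal N)$. □

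For instance, $\varphi(a)=a^2$ applies if $\mathcal N$ is the nonnegative part of the Euclidean unit sphere.

## 4 Subproblems with few objectives

The problems $\mathrm P(\lambda,\eta)$ still contain all objectives in the regularization term. We now examine what can be learned from subproblems with only $d+1$ objectives. Their weighted sum problems define the outer approximation

$$\mathcal P_d:=\{y\in\mathbb R^m\mid\lambda^\top y\ge\beta(\lambda)\text{ for all }\lambda\in\Lambda_d\}\supseteq\mathcal P .$$

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\delta\ge0$. Suppose that*

*(i) $\omega_d(\mathcal N)\le\delta$, or*

*(ii) there is a $\delta$-reduction with $d+1$ objectives.*

*Then $\mathcal P_d+\delta\mathbf 1\subseteq\mathcal P$. In particular, if any $d+1$ of the inequalities $f_i(x)\le y_i$, $i\in[m]$, have a common solution in $X$, then some $x\in X$ satisfies $f(x)\le y+\delta\mathbf 1$.*

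*Proof.* The solvability condition implies $y\in\mathcal P_d$, so it suffices to prove the inclusion. Let $y\in\mathcal P_d$, $\eta>0$, and $u:=y+m\eta\mathbf 1$. By (5),

$$\lambda^\top\Psi_\eta(\lambda)\le\lambda^\top u\quad\text{for all }\lambda\in\Lambda_d. \tag{9}$$

In case (i), Lemma 3.1 (i) gives $u+\delta'\mathbf 1\in\mathcal P$ for all $\delta'>\delta$. Since $\eta$ is arbitrary and $\mathcal P$ is closed, $y+\delta\mathbf 1\in\mathcal P$.

In case (ii), let $g$ be the reduction and assume that $y+\delta\mathbf 1\notin\mathcal P$. Choose $\eta$ so small that $u+\delta\mathbf 1\notin\mathcal P$. The set $C:=\{x\in X\mid f(x)\in\Psi_\eta(\Lambda)\}$ is compact and consists of efficient solutions. Define $h:=(g_j-g_{d+1})_{j\in[d]}$ and the open sets

$$O_i:=\mathbb R^d\setminus h(\{x\in C\mid f_i(x)\le u_i\}),\qquad i\in[m].$$

We claim that they cover $\mathbb R^d$. Points outside $h(C)$ lie in every $O_i$. For $p\in h(C)$, let $x^p$ minimize $g_{d+1}$ on $C\cap h^{-1}(p)$. Then $g(x^p)\le g(x)$ for all $x$ in this set. Since $u+\delta\mathbf 1\notin\mathcal P$, some $i$ satisfies $f_i(x^p)>u_i+\delta$. By Definition 2.2, $f_i(x)>u_i$ on $C\cap h^{-1}(p)$, that is, $p\in O_i$.

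Refine this cover on $h(X)$ to a finite open cover of multiplicity at most $d+1$. Assign to each member an index $i$ such that it lies in $O_i$, and add up the functions of a partition of unity that have the same index. This gives a continuous map $\psi\colon h(X)\to\Lambda_d$ such that $\psi_i(p)>0$ implies $p\in O_i$. The set-valued map

$$x\mapsto\{x'\in X\mid f(x')\le\Psi_\eta(\psi(h(x)))\}$$

has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $x\in X$. Set $\lambda:=\psi(h(x))$. Since $\Psi_\eta(\lambda)$ is nondominated, we have $f(x)=\Psi_\eta(\lambda)$ and $x\in C$. If $\lambda_i>0$, then $h(x)\in O_i$ and hence $f_i(x)>u_i$. This contradicts (9). □

Case (ii) loses nothing in the error or in the number of objectives. Finitely many weights already suffice, as we show next.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $\varepsilon\in(0,1]$ and $s:=\lfloor d/\varepsilon\rfloor+1$. The polyhedron $\mathcal O:=\{y\mid\mu^\top y\ge\beta(\mu)\text{ for all }\mu\in\Lambda_{d,s}\}$ is defined by at most $m(9m/\varepsilon)^d$ inequalities and satisfies*

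$$\mathcal O+(\delta+\varepsilon)\mathbf 1\subseteq\mathcal P\subseteq\mathcal O .$$

*Proof.* The count is clear for $d=0$. For $d\ge1$ it follows from (1), since $s+d\le3d/\varepsilon$ gives $\binom{s+d}d\le(3\mathrm e/\varepsilon)^d$. The inclusion $\mathcal P\subseteq\mathcal O$ holds by the definition of $\beta$.

Let $y\in\mathcal O$ and $\lambda\in\Lambda_d$. Among the indices with $\lambda_k>0$, choose one for which $y_k$ is smallest. Round all other entries of $\lambda$ down to multiples of $1/s$, and add the removed mass, which is at most $d/s\le\varepsilon$, to the $k$th entry. The resulting $\mu\in\Lambda_{d,s}$ satisfies $\mu^\top y\le\lambda^\top y$. Since $\mathcal N\subseteq[0,1]^m$, we also have $\beta(\lambda)\le\beta(\mu)+\varepsilon$. Hence $y+\varepsilon\mathbf 1\in\mathcal P_d$, and Theorem 4.1 applies. □

If the width vanishes, we obtain exact descriptions for all three solution concepts. We use the mean $f_0:=\frac1m\sum_{i\in[m]}f_i$ and allow $I=\emptyset$ in the last two formulas.

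**Corollary 4.3.** *Let Assumption 2.1 hold and let $\omega_d(\mathcal N)=0$. Then, with $I\subseteq[m]$,*

$$\mathcal E_{\mathrm w}(f,X)=\bigcup_{|I|=d+1}\mathcal E_{\mathrm w}(f_I,X),$$

$$\mathcal E(f,X)=\bigcup_{|I|\le d}\mathcal E((f_0,f_I),X),\qquad \mathcal E_{\mathrm p}(f,X)=\bigcup_{|I|\le d}\mathcal E_{\mathrm p}((f_0,f_I),X).$$

*Proof.* The inclusions "$\supseteq$" follow from the definitions and from the weighted sum characterization of proper efficiency.

By Theorem 4.1, an unsolvable system $f(x)\le y$ has an unsolvable subsystem of $d+1$ inequalities. This remains true if some inequalities are strict. Indeed, if all the finitely many subsystems are solvable, the strict inequalities can be replaced by slightly tighter non-strict ones. Applied to $f(x)<f(\bar x)$, this proves the first formula. The same property holds for $\hat f:=(f_0,f)$, whose nondominated set is isometric to $\mathcal N$.

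Let $\bar x\in\mathcal E(f,X)$. The system $f_0(x)<f_0(\bar x)$, $f(x)\le f(\bar x)$ is unsolvable, and every unsolvable subsystem contains the strict inequality. Hence there is an inclusion-minimal $I$ with $|I|\le d$ such that

$$f_0(x)<f_0(\bar x),\qquad f_I(x)\le f_I(\bar x) \tag{10}$$

is unsolvable. Suppose that $x'\in X$ dominates $\bar x$ with respect to $(f_0,f_I)$. Then $f_i(x')<f_i(\bar x)$ for some $i\in I$. By minimality, some $x''\in X$ satisfies all inequalities in (10) except the one for $i$. For small $t>0$, the point $(1-t)x'+tx''$ solves (10), a contradiction. This proves the second formula.

Finally, let $\bar x\in\mathcal E_{\mathrm p}(f,X)$. It minimizes $w^\top f$ for some $w\ge\frac1m\mathbf 1$, and thus it minimizes $\nu^\top\hat f$ with $\nu:=(1,w-\frac1m\mathbf 1)\ge0$. By Theorem 4.1, the upper image of $\hat f$ is the intersection of the convex sets

$$Q_J:=\{y\in\mathbb R^{m+1}\mid \hat f_J(x)\le y_J\text{ for some }x\in X\},$$

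where $J\subseteq\{0,\dots,m\}$ and $|J|=d+1$. These sets have a common interior point. Hence the normal cone of their intersection at $\hat f(\bar x)$ is the sum of their normal cones [18, Corollary 23.8.1]. It follows that $\nu=\sum_J\nu^J$, where $\nu^J\ge0$ is supported in $J$ and $\bar x$ minimizes $(\nu^J)^\top\hat f$. Some $\nu^J$ has a positive entry at index $0$. Its other positive entries define the required set $I$. □

Since $\omega_n(\mathcal N)=0$ for $n<m$ by Lemma 2.4 (i) with $h(x)=x$, the first formula contains the classical bound $n+1$ for problems satisfying Assumption 2.1.

## 5 Lower bounds and examples

We first show that the factor one in front of the width cannot be improved by any method. Below this threshold, approximations can have exponential size.

**Proposition 5.1.** *Let $\delta\in(0,1]$, $c\in(0,1)$, and $k:=\lfloor(1-c)m/2\rfloor\ge1$. There is a linear problem satisfying Assumption 2.1 with $\omega_0(\mathcal N)\le\delta$ and with a $\delta$-reduction with one objective, such that every $c\delta$-Pareto set has at least $2^k$ elements.*

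*Proof.* Let $X:=\{x\in[0,1]^m\mid\mathbf 1^\top x=k\}$ and $f(x):=\delta(\mathbf 1-x)$. The set $f(X)$ has diameter at most $\delta$. Hence $\omega_0(\mathcal N)\le\delta$, and a constant function is a $\delta$-reduction.

Let $\mathbf 1_I\in X$ be the indicator vector of a set $I$ with $|I|=k$. If $f(x)\le f(\mathbf 1_I)+c\delta\mathbf 1$, then $x_i\ge1-c$ for all $i\in I$. A point $x\in X$ has at most $k/(1-c)\le m/2$ such entries. It therefore serves at most $\binom{\lfloor m/2\rfloor}k\le2^{-k}\binom mk$ of the $\binom mk$ sets $I$. □

Given $c'\in[0,1)$, take $c:=(1+c')/2$ and $\varepsilon:=(c-c')\delta$. Then no bound polynomial in $m$ holds for the error $c'\delta+\varepsilon$.

The next result shows that the exponents of both $m$ and $1/\varepsilon$ must grow linearly with $d$, and likewise with $q$. It also shows that our theorems apply where the removal of objectives achieves nothing.

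**Proposition 5.2.** *Let $1\le d<m$. There is a linear problem satisfying Assumption 2.1 with the following properties:*

*(i) $\omega_d(\mathcal N)=0$, and there is a $0$-reduction with $2d+1$ objectives.*

*(ii) For $\varepsilon>0$, every $\varepsilon$-Pareto set has at least $\binom md\lfloor1/(20d\varepsilon)\rfloor^d$ elements.*

*(iii) Removing any nonempty proper subset of the objectives changes each of the sets $\mathcal E_{\mathrm w}$, $\mathcal E$, and $\mathcal E_{\mathrm p}$.*

*Proof.* Let $X:=[0,1]^m$, $\alpha:=2/(2d+1)$, and

$$f_i(x):=\tfrac12\left(1+\alpha\,\mathbf 1^\top x-x_i\right),\qquad i\in[m].$$

Call $x\in X$ sparse if it has at most $d$ positive entries. If $x$ is not sparse, then decreasing $d+1$ positive entries by the same small amount decreases all objectives, because $\alpha(d+1)>1$. Thus efficient solutions are sparse. Since $\alpha d<1$, it follows that $\mathcal N\subseteq[0,1]^m$.

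(i) The set $\mathcal N$ lies in a finite union of polytopes of dimension at most $d$. The map $h(x):=(\sum_jj^\ell x_j)_{\ell=0}^{2d-1}$ is injective on sparse points, by the Vandermonde argument. Hence $(h,-\mathbf 1^\top h)$ is a $0$-reduction.

(ii) Let $u\in X$ be supported in $I$ with $|I|=d$, and let $x\in X$ satisfy $f(x)\le f(u)+\varepsilon\mathbf 1$. Set $w:=x-u$ and $a:=\alpha\mathbf 1^\top w-2\varepsilon$. Then $w_i\ge a$ for all $i$, $w_j\ge0$ for $j\notin I$, and

$$\mathbf 1^\top w=\left(d+\tfrac12\right)a+(2d+1)\varepsilon .$$

Summing over $I$, and over $I$ with one further index, gives $\mathbf 1^\top w\ge da$ and $\mathbf 1^\top w\ge(d+1)a$. Hence $|a|\le(4d+2)\varepsilon$. The nonnegative numbers $w_i-a$, $i\in I$, and $w_j$, $j\notin I$, have the sum $\mathbf 1^\top w-da\le(4d+2)\varepsilon$. Therefore

$$-(4d+2)\varepsilon\mathbf 1\le x-u\le(8d+4)\varepsilon\mathbf 1. \tag{11}$$

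Two sparse points served by the same $x$ thus have distance at most $(12d+6)\varepsilon<20d\varepsilon$. Counting the points with exactly $d$ positive entries, all of them multiples of $20d\varepsilon$, gives the claim.

(iii) Inequality (11) also holds for $\varepsilon=0$ and shows that every sparse point is efficient. As the problem is linear, each $e^k$ is even properly efficient. If $f_k$ is removed, then $0$ is strictly better than $e^k$ in all remaining objectives. □

Finally, convexity cannot simply be omitted, even if an exact reduction is known.

**Example 5.3.** Let $c$ and $k$ be as in Proposition 5.1, and let $X=[0,1]$. Let $f\colon X\to[0,1]^m$ be a polygonal path through all points $\mathbf 1-\mathbf 1_I$ with $|I|=k$. The sum of the objectives is constant, so every feasible point is efficient. The function $g(x):=(x,-x)$ has the same efficient solutions and is a $0$-reduction, and $\omega_1(\mathcal N)=0$. Nevertheless, the counting argument of Proposition 5.1 with $\delta=1$ shows that every $c$-Pareto set has at least $2^k$ elements.

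## 6 Conclusion and outlook

Under Assumption 2.1, redundancy can be exploited without being detected. For fixed $q$, a list of scalar problems whose length is polynomial in $m$ and $1/\varepsilon$ matches, up to $\varepsilon$, the error of every continuous reduction to $q$ objectives. The relevant quantity is the Urysohn width of the nondominated set. It can vanish even when no objective is redundant in any of the three senses of [8].

Several questions remain open. For fixed $d$, the worst-case size of an $(\omega_d(\mathcal N)+\varepsilon)$-Pareto set lies between the orders $(m/\varepsilon)^d$ and $m(m/\varepsilon)^{2d}$, and we do not know the exact exponent. Our method does not compute the width, so an a posteriori error estimate would be useful. It would also be of interest to obtain a version for multiplicative errors with a polylogarithmic dependence on the range of the objectives.
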